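# The Query Cost of Monte Carlo Estimators of Lipschitz Diffusions: Brownian Factors and Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many evaluations of a diffusion model are needed to estimate an expectation with root mean square error $\varepsilon$. The drift, volatility and payoff are 1-Lipschitz, there are $m\ge3$ Brownian factors, and the worst case is taken over all state dimensions. Only evaluations are charged. With function values alone, the optimal cost has order $\varepsilon^{-2}\log(1/\varepsilon)\log\min(m,1/\varepsilon)$. With derivatives of the drift and volatility, it has order $\varepsilon^{-2}\log(1/\varepsilon)\log\min(m,\log(1/\varepsilon))$. Both orders are sharp among all adaptive randomized estimators. They are attained by a multilevel scheme of Milstein type that recycles its slopes. A factor $\log(1/\varepsilon)$ remains necessary when derivatives of the payoff are also available. It disappears when the volatility is constant, as after a Doss transformation, and when $m=1$.

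**Keywords:** *Monte Carlo errors, diffusion processes, Milstein scheme, Doss transformation, multilevel estimators, lower bounds.*

## 1 Introduction

Prices, hedging demands and simulated moment conditions are expectations of the form $f=\mathbf E[g(X_1)]$, where

$$dX_t=A(X_t)\,dt+B(X_t)\,dW_t,\qquad X_0=0. \tag{1}$$

The state $X$ has dimension $d$ and the Brownian motion $W$ has dimension $m$. Simulation is the method of choice when $d$ is large, because its error bounds need not depend on $d$. In many applications, such as forward curves or portfolios with an enlarged state vector, $m$ is much smaller than $d$.

Duffie and Glynn (1995) showed how to divide a budget between time steps and replications. Detemple, Garcia and Rindisbacher (2003), henceforth DGR, asked which scheme should receive that budget. They compared the Euler scheme, the Milstein scheme, and the Euler scheme after a Doss transformation to constant volatility. They found a common rate of convergence for expectations, and no systematic ranking of the biases.

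We study this design problem over all estimators at once. The three approaches draw on different resources: values of the coefficients, derivatives of the coefficients, and constant volatility. We measure what each is worth when the model is Lipschitz, the bounds are uniform in $d$, and cost is the number of evaluations. For small $\varepsilon$ the answers are as follows.

| Information | Noise | Optimal cost, times $\varepsilon^2$ |
|---|---|---|
| Values of $A,B,g$ | $m\ge3$ | $\asymp\log\frac1\varepsilon\cdot\log\min(m,\frac1\varepsilon)$ |
| Also derivatives of $A,B$ | $m\ge3$ | $\asymp\log\frac1\varepsilon\cdot\log\min(m,\log\frac1\varepsilon)$ |
| Also derivatives of $g$ | $m\ge3$ | $\gtrsim\log\frac1\varepsilon$ |
| Values of $A,B,g$ | $B$ constant, or $m=1$ | $\lesssim1$ |

The standard bound for this class is $\varepsilon^{-2}\log^2(1/\varepsilon)$, obtained with the multilevel Euler estimator of Giles (2008); see also Heinrich (1998). Our estimators save a full logarithm when $m$ is bounded. With derivatives they replace one logarithm by $\log\log(1/\varepsilon)$ for every $m$. Neither gain requires more than Lipschitz continuity.

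Earlier work removes the logarithms under further assumptions. Giles and Szpruch (2014) use smoothness, and Rhee and Glynn (2015) need variances that decay faster than costs grow. The unbiased estimators of Andersson and Kohatsu-Higa (2017) and the exact sampler of Blanchet, Jin and Liu (2026) use ellipticity, with constants that depend on the dimension.

Lower bounds for path-dependent payoffs, sharp up to logarithms, appear in Creutzig et al. (2009) and Giles et al. (2019). Petras and Ritter (2006) and Müller-Gronbach and Yaroslavtseva (2016) count evaluations of the coefficients, as we do, but in fixed dimension and for other classes. We know of no published determination of the dependence on $m$, or of the value of derivatives.

Our upper bounds rest on a principle of Dorronsoro (1985): the deviations of a Lipschitz function from linearity are square summable over scales. The lower bounds combine the random signs of Bakhvalov (1959) with the random embeddings and thresholding used in optimization by Woodworth and Srebro (2016) and Carmon et al. (2020). The obstruction they exploit is the high rank of a matrix of iterated integrals, in the spirit of Clark and Cameron (1980).

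The paper is organized as follows. Section 2 defines the schemes and bounds their pathwise errors. Section 3 treats estimators based on values, and section 4 those based on derivatives. Section 5 applies the results to confidence intervals, and section 6 concludes. Appendices A and B contain the proofs.

## 2 Errors of estimators of solutions to SDEs

### 2.1 Models and costs

Vectors carry the Euclidean norm and matrices the Hilbert–Schmidt norm. The letters $C$ and $c$ denote positive absolute constants.

A *model with $m$ factors* consists of a dimension $d$ and 1-Lipschitz maps
$$A:\mathbb R^d\to\mathbb R^d,\qquad B:\mathbb R^d\to\mathbb R^{d\times m},\qquad g:\mathbb R^d\to\mathbb R,$$
each of norm at most 1 at the origin. An estimator knows $d$ and $m$. It learns the model through queries at points $x\in\mathbb R^d$, chosen adaptively and at random. There are three types of query.

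- Type 0 returns $A(x)$, $B(x)$ and $g(x)$.
- Type 1 also returns derivatives of $A$ and $B$ at $x$.
- Type 2 also returns derivatives of $g$ at $x$.

In the lower bounds, "derivatives" may be any information determined by the germ of the function at $x$. In the upper bounds we use only first derivatives along $m$ directions, at points where they exist.

An estimator has *budget $n$* if its expected number of queries is at most $n$ in every model. Arithmetic and random variables, including iterated Brownian integrals, are free. This convention strengthens the lower bounds. It also means that the upper bounds concern evaluations and not running time.

### 2.2 Approximation with recycled slopes

Write $H=(A,B)$ and $\mathbf W_t=(t,W_t)$, so that $dX=H(X)\,d\mathbf W$. At level $l$ the step is $h=2^{-l}$. Steps are grouped into blocks of $K$. Let
$$\eta=h\lfloor t/h\rfloor,\qquad \zeta=Kh\lfloor t/(Kh)\rfloor,\qquad \Delta=W_t-W_\eta .$$
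The scheme is

$$dX^l_t=\Big[H(X^l_\eta)+\sum_{j=1}^m\hat J_j(X^l_\zeta)\,\Delta^j\Big]d\mathbf W_t,\qquad X_0^l=0. \tag{2}$$

The slopes $\hat J_j$ are computed once per block. With $F_x(w)=H(x+B(x)w)$, there are two variants.

- The *secant variant* takes $K=m$, $s=\sqrt{mh}$ and
$$\hat J_j(x)=\frac{F_x(se_j)-F_x(-se_j)}{2s}.$$
- The *sampled variant* takes any $K$, draws fresh independent $u^1,\dots,u^K\sim N(0,hI_m)$, and sets
$$\hat J_j(x)=\frac1K\sum_{k=1}^K\partial_jF_x(u^k).$$

The derivatives exist almost surely by Rademacher's theorem. If $Kh>1$ we set $\hat J=0$, which gives the Euler scheme. The secant variant is related to the derivative-free Milstein schemes in Kloeden and Platen (1992).

**Theorem 1:** *In every model, a path of (2) uses at most $C2^l$ queries, and $e_l^2=\mathbf E|X^l_1-X_1|^2$ is at most $C2^{-l}$. Moreover, for every $k\ge1$,*
$$\sum_{l=k}^{2k}2^le_l^2\le\begin{cases}C\log(2K)&\text{for the secant variant,}\\ C\,(\log(2K)+k/K)&\text{for the sampled variant.}\end{cases}$$

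At a single level the bound is that of the Euler scheme. The second statement says that a model cannot be this difficult at many levels simultaneously.

### 2.3 Approximation with Doss transformation or a single factor

**Theorem 2:** *For models with constant $B$, and for models with $m=1$, there are schemes with $\mathbf E|X^l_1-X_1|^2\le C4^{-l}$ that use at most $C2^{3l/2}$ queries of type 0 on average.*

For constant $B$ this is the known effect of randomizing the drift; see Kruse and Wu (2019). That case applies whenever a known Doss transformation produces a model in our class.

## 3 Minimal errors of estimators of expectations

Let $\mathcal E_i(n,m)$ be the infimum, over estimators of type $i$ with budget $n$, of the supremum of the mean square error over all models with $m$ factors. Define
$$\ell_0(n,m)=\log n\,\log\min(m,n),\qquad \ell_1(n,m)=\log n\,\log\min(m,\log n),\qquad \ell_2(n,m)=\log n .$$

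**Theorem 3:** *For all $m\ge3$ and $n\ge16$,*
$$c\,\frac{\ell_0(n,m)}n\le\mathcal E_0(n,m)\le C\,\frac{\ell_0(n,m)}n .$$

The optimal estimator has the single-term form of Rhee and Glynn (2015). Let $L=\lceil\log_2n\rceil$. Draw $l\in\{0,\dots,L\}$ with probability $p_l\propto2^{-l}(l+1)^{-1/2}$, and set

$$Y=\frac{g(X_1^l)-g(X_1^{l-1})}{p_l}. \tag{3}$$

Both paths use the secant variant and the same $W$, and $g(X_1^{-1})=0$. The estimator averages independent copies of $Y$.

The factor $\log m$ has a simple origin. Learning the slopes takes about $m$ queries, so they must be reused for $m$ steps. A nonlinearity at one scale then affects about $\log m$ levels. The lower bound shows that this loss is unavoidable.

**Corollary 1:** *For models with constant $B$, and for models with $m=1$, there is an unbiased estimator of type 0 with variance and expected cost at most $C$. Its averages have mean square error at most $C/n$ with budget $n$.*

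DGR found that, in a fixed smooth model, bias correction leaves no asymptotic advantage to the transformation. Over the Lipschitz class, constant volatility keeps an advantage that grows with the precision required.

## 4 A comparison with estimators that use derivatives

**Theorem 4:** *For all $m\ge3$ and $n\ge16$,*
$$c\,\frac{\ell_1(n,m)}n\le\mathcal E_1(n,m)\le C\,\frac{\ell_1(n,m)}n .$$

Derivatives of the coefficients therefore leave the order unchanged when $m$ is at most a power of $\log n$. For larger $m$ they cap the price of the factors at $\log\log n$. The upper bound uses (3), with the sampled variant and $K=L$ when $m>L$. It needs only first derivatives, so Itô–Taylor schemes of higher order cannot improve the rate.

The bias corrections of DGR also differentiate the payoff. The next result covers such estimators.

**Theorem 5:** *For all $m\ge3$ and $n\ge16$, we have $\mathcal E_2(n,m)\ge c\,\ell_2(n,m)/n$.*

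By Theorem 3, this is sharp for bounded $m$.

We prove the three lower bounds in a stronger form. For each estimator $\hat f$ of type $i$ and budget $n$, there is a model in which

$$\mathbf P\Big(|\hat f-f|\ge c\sqrt{\ell_i(n,m)/n}\Big)\ge0.08. \tag{4}$$

This model has constant drift, infinitely differentiable volatility and dimension $d\le n^C$.

## 5 Application to confidence intervals

DGR emphasize that an interval based on $M$ replications loses its coverage when the bias is large relative to $M^{-1/2}$. The preceding results give the price of controlling the bias.

**Corollary 2:** *Let $m\ge3$ and $n,M\ge16$, and consider queries of type $i$.*

*(a) If an interval with budget $n$ covers $f$ with probability at least $0.95$ in every model, then in some model its length is at least $c\sqrt{\ell_i(n,m)/n}$ with probability at least $0.03$.*

*(b) Suppose that one replication has budget $N\ge1$, and that in every model its variance is at most $\sigma^2$ and its absolute bias at most $\sigma M^{-1/2}$. Then $N\ge c\,\sigma^{-2}\ell_i(M,m)$.*

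*(c) For $i=0,1$, such a replication exists with $\sigma\le C$ and $N\le C\ell_i(M,m)$.*

In particular, no bias correction keeps the work and variance of a replication bounded while meeting this bias requirement uniformly over the class.

## 6 Conclusion

For Lipschitz models of unrestricted state dimension with at least three factors, we have found the optimal number of evaluations, with and without derivatives of the coefficients. When factors are numerous, the resources compared by DGR are strictly ranked. Values give a cost of order $\varepsilon^{-2}\log^2(1/\varepsilon)$, derivatives give $\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$, and constant volatility gives at most $\varepsilon^{-2}$.

Two cases remain open. For $m=2$ the proofs give only the upper bounds. For queries of type 2 and unbounded $m$, the upper and lower bounds differ by a factor of at most $\log\log n$.

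## 7 Appendix A: proofs of the upper bounds

Notation is local to each appendix. For adapted $G$ and $t\le1$ we have $\mathbf E|\int_0^tG\,d\mathbf W|^2\le2\int_0^t\mathbf E\|G_s\|^2ds$. Gronwall's inequality then gives
$$\mathbf E|X_t|^2+\mathbf E\|H(X_t)\|^2\le C,\qquad \mathbf E|X_t-X_s|^2\le C|t-s|.$$

The two variants can be treated together. Let $u$ be uniform on $\{\pm\sqrt{mh}\,e_j\}$ in the secant variant and $N(0,hI_m)$ in the sampled variant. In both cases $\mathbf E uu'=hI_m$, and the law of $u$ is invariant under changing the sign of one coordinate. Define
$$J_jF(w)=h^{-1}\mathbf E_u[F(w+u)u_j].$$
These operators annihilate constants, and Bessel's inequality gives

$$h\sum_j\|J_jF(w)\|^2\le\mathbf E_u\|F(w+u)\|^2. \tag{5}$$

Put $J_j(x)=J_jF_x(0)$. In the secant variant $\hat J=J$. In the sampled variant, Gaussian integration by parts shows that $\hat J(x)$ has mean $J(x)$, and
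$$\sum_j\mathbf E\|\hat J_j(x)-J_j(x)\|^2\le2\|B(x)\|^2/K.$$
When $Kh>1$, put $J=0$.

**Lemma 1:** *Let $R_t^l=H(X_t)-H(X_\eta)-\sum_jJ_j(X_\zeta)\Delta^j$. Then $\mathbf E\|R^l_t\|^2\le Ch$ and*
$$e_l^2\le C\int_0^1\mathbf E\|R_t^l\|^2dt+Ch/K,$$
*where the last term is absent in the secant variant.*

**Proof of Lemma 1:** By (5),
$$\sum_j\|J_j(x)\|^2\le2\|B(x)\|^2,\qquad h\sum_j\|J_j(x)-J_j(\tilde x)\|^2\le4|x-\tilde x|^2.$$
Since $\Delta$ is independent of the past at time $\eta$, the first inequality gives the bound on $R^l_t$. The integrands of $X^l$ and $X$ differ by
$$H(X^l_\eta)-H(X_\eta)+\sum_j\big[J_j(X_\zeta^l)-J_j(X_\zeta)\big]\Delta^j+\sum_j(\hat J_j-J_j)(X^l_\zeta)\Delta^j-R_t^l .$$
Let $v(t)=\sup_{s\le t}\mathbf E|X_s^l-X_s|^2$. The difference of the $H$ terms and the first sum have mean square at most $Cv(t)$. The second sum has mean square at most $C(h/K)(1+v(t))$. Gronwall's inequality completes the proof. ■

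The next lemma is the square function estimate. Fix $t_0<t$. For a path $(w_s)$ with the same increments as $W$ on $[t_0,t]$, and for levels with $Kh\le t-t_0$, set
$$T_lF=F(w_t)-F(w_\eta)-\sum_jJ_jF(w_\zeta)\Delta^j .$$

**Lemma 2:** *Let $F$ be Lipschitz and invariant under reflection in each face of a box $Q\subset\mathbb R^m$ with sides parallel to the axes. Suppose that $\sum_j\|\partial_jF\|^2\le b^2$ almost everywhere. If $w_{t_0}$ is uniform on $Q$ and independent of the later increments, then*
$$\sum_l2^l\,\mathbf E\|T_lF\|^2\le Cb^2\log(2K).$$

**Proof of Lemma 2:** The function $F$ is periodic, with a period cell made of $2^m$ reflected copies of $Q$. The laws of $u$ and of the increments are invariant under coordinate sign changes. Hence $\mathbf E[\|T_lF\|^2\mid w_{t_0}]$ is invariant under the reflections, and its average over $Q$ equals its average over the period cell. Parseval's identity gives
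$$\mathbf E\|T_lF\|^2=\sum_\xi\|\hat F(\xi)\|^2\mu_l(\xi),\qquad \mu_l(\xi)=\mathbf E\big|e^{i\xi\cdot\Delta}-1-i\,e^{-i\xi\cdot(W_\eta-W_\zeta)}\,\tilde\xi\cdot\Delta\big|^2,$$
where $\tilde\xi=h^{-1}\mathbf E[u\sin(\xi\cdot u)]$. By Bessel's inequality,
$$|\tilde\xi|^2\le\min(|\xi|^2,1/h),\qquad |\tilde\xi-\xi|^2\le h^{-1}\mathbf E(\xi\cdot u)^4\le3Kh|\xi|^4 .$$
The first bound gives $\mu_l\le C\min(1,h|\xi|^2)$. Expanding the two exponentials gives
$$\mu_l\le C\big(h^2|\xi|^4+h|\tilde\xi-\xi|^2+Kh|\xi|^2\cdot h|\tilde\xi|^2\big)\le CKh^2|\xi|^4.$$
Therefore
$$\sum_l2^l\mu_l(\xi)\le C|\xi|^2\sum_l\min\Big(Kh|\xi|^2,\ 1,\ \frac1{h|\xi|^2}\Big)\le C|\xi|^2\log(2K).$$
Finally, $\sum_\xi|\xi|^2\|\hat F(\xi)\|^2\le b^2$. ■

**Proof of Theorem 1:** A step uses one query, and a block uses at most $2K$ more when $K\le2^l$. This gives the cost. Lemma 1 gives $e_l^2\le C2^{-l}$, which also settles the case $k<24\log_2(2K)$.

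For larger $k$, cover $[k,2k]$ by a bounded number of ranges of the form $[k',17k'/16]$. By Lemma 1 it suffices to prove

$$\sum_{k\le l\le17k/16}2^l\int_0^1\mathbf E\|R_t^l\|^2dt\le C\log(2K)\qquad\text{for }k\ge24\log_2(2K). \tag{6}$$

Put $\lambda=2^{-3k/4}$ and $\kappa=K2^{-k}\le\lambda/2$. Times $t<\lambda$ contribute at most $Ck\lambda\le C$. Fix $t\ge\lambda$.

*Freezing.* Let
$$x=X_{t-\lambda},\qquad \beta=B(x),\qquad F=F_x,\qquad w_s=W_s-W_{t-\lambda}.$$
On $[t-\lambda,t]$ we have $\mathbf E|X_s-x-\beta w_s|^2\le C\lambda^2$ and $\mathbf E\|B(X_s)-\beta\|^2\le C\lambda$. With (5), this gives
$$\mathbf E\|R^l_t-T_lF\|^2\le C(\lambda^2+h\lambda)\le C\lambda^2.$$
These errors contribute at most $C2^{17k/16}\lambda^2\le C$ to (6). From now on we condition on the past at time $t-\lambda$.

*Folding.* Let $t_0=t-\kappa$. A standard normal variable is the product of a $\chi_3$ variable and an independent uniform variable on $[-1,1]$. After enlarging the probability space, $w_{t_0}$ is therefore uniform on $Q=\prod_j[-a_j,a_j]$ given independent variables $a_j$, with $\mathbf E[1/a_j]\le C\lambda^{-1/2}$. Let $\Pi:\mathbb R^m\to Q$ fold each coordinate by repeated reflection.

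The expression $T_lF$ evaluates $F$ at points $p=w_{t_0}+\gamma$, namely $w_t$, $w_\eta$ and $w_\zeta+u$. Here $\gamma$ is independent of $(a,w_{t_0})$ and $\mathbf E|\gamma_j|^3\le C\kappa^{3/2}$. Also
$$|(\Pi p-p)_j|\le2|\gamma_j|\,\mathbf 1\{a_j-|w^j_{t_0}|\le|\gamma_j|\}.$$
By sign symmetry the coordinates of $\Pi p-p$ are centered and uncorrelated. Thus
$$\mathbf E\|F(\Pi p)-F(p)\|^2\le2\,\mathbf E|\beta(\Pi p-p)|^2\le C\|\beta\|^2\kappa^{3/2}\lambda^{-1/2}.$$
By (5), the same bound holds for $\mathbf E\|T_lF-T_l(F\circ\Pi)\|^2$. These errors contribute at most $C\|\beta\|^2K^{3/2}2^{-k/16}\le C\|\beta\|^2$.

Given $a$, Lemma 2 applies to $F\circ\Pi$ with $b^2=2\|\beta\|^2$. Since $\mathbf E\|\beta\|^2\le C$, (6) follows. ■

**Proof of Theorem 2:** Suppose that $B$ is constant. Draw $\tau_k$ uniformly on $[kh,(k+1)h]$ and set
$$X^l_{(k+1)h}=X^l_{kh}+hA\big(X^l_{kh}+B(W_{\tau_k}-W_{kh})\big)+B(W_{(k+1)h}-W_{kh}).$$
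The argument of $A$ differs from $X_{\tau_k}$ by the current error plus a term of $L^2$ norm at most $Ch$. Given $W$, the variables $hA(X_{\tau_k})-\int_{kh}^{(k+1)h}A(X_s)ds$ are independent and centered. Each has mean square at most $Ch^3$, so their partial sums have $L^2$ norm at most $Ch$. The discrete Gronwall inequality gives the claim.

Suppose that $m=1$, and use
$$dX_t^l=H\big(X^l_\eta+B(X^l_\eta)\,h\lfloor\Delta/h\rfloor\big)\,d\mathbf W_t.$$
The argument of $H$ differs from $X_t$ by at most $C(\mathbf E|X_\eta^l-X_\eta|^2+h^2)$ in mean square, so Gronwall's inequality applies again. During one step, $\lfloor\Delta/h\rfloor$ takes at most $Ch^{-1/2}$ distinct values on average. Each needs one query. ■

**Proof of the upper bounds in Theorems 3 and 4:** Use the secant variant, except that for Theorem 4 with $m>L$ we use the sampled variant with $K=L$. The variable (3) has squared bias at most $e_L^2\le C/n$ and expected cost at most $C\sqrt L$. Splitting the levels into dyadic ranges and applying Theorem 1 gives

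$$\mathbf EY^2\le C+C\sum_{l\le L}\sqrt{l+1}\;2^le_l^2\le C\sqrt L\,\log(2K). \tag{7}$$

The average of $\lfloor cn/\sqrt L\rfloor$ copies has budget $n$ and mean square error at most $CL\log(2K)/n$. For bounded $n$ the estimator $0$ suffices. ■

**Proof of Corollary 1:** Use (3) with the schemes of Theorem 2 and $p_l\propto2^{-7l/4}$ for all $l\ge0$. The expected cost and second moment are both at most $C\sum_l2^{-l/4}$, and the mean telescopes to $f$. ■

## 8 Appendix B: proofs of the lower bounds

We construct a random model whose payoff contains hidden signs at many levels. A sign at level $l$ can be read only near a typical terminal state, and producing such a point takes about $4^l$ queries.

Fix the query type $i$. By monotonicity in the budget, we may assume that $n$ exceeds an absolute constant. Let $m_*$ equal $\min(m,n)$, $\min(m,\log n)$ or $1$, for $i=0,1,2$ respectively. Put
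$$l_0=\Big\lfloor\frac{\log_2n}8\Big\rfloor,\qquad q=\max\Big(1,\Big\lfloor\frac{\log_2m_*}{20}\Big\rfloor\Big),\qquad P=\lfloor l_0/q\rfloor,\qquad L=Pq .$$
Then $Lq\ge c\,\ell_i(n,m)$.

Divide the levels $l_0\le l<l_0+L$ into $P$ *layers* of $q$ consecutive levels. Layer $a\in\{0,\dots,P-1\}$ has scale $r_a=2^{-l_0-aq}$. For a level $l$ in layer $a$, put $J_l=4^lr_a^2\in\{1,4,\dots,4^{q-1}\}$.

Let $V$ consist of the first three components of $W$.

- If $q=1$, put $D=1$, $Y=0$ and $Z=V^3$.
- If $q\ge2$, put $D=2^{8q+2}$ and let $Y$ and $Z$ be two further blocks of $D$ components of $W$. This is possible because $3+2D\le2^{20q}\le m$.

### 8.1 A stochastic integral of high rank

Fix a smooth $\psi:\mathbb R^3\to[0,1]$, supported in $[\frac18,\frac78]^3$, with $\psi(v)=v_1$ on $[\frac14,\frac34]^3$. For each layer $a$, partition the unit torus $\mathbb T^3$ into cubes $k$ of side $r_a$. Let $\psi_{a,k}$ be $\psi$ rescaled to cube $k$. Define
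$$\phi(y)=D^{-1/2}(\cos2\pi y_j,\ \sin2\pi y_j)_{j\le D},\qquad \Phi^0_{a,k}(v,y)=P^{-1/2}r_a\,\psi_{a,k}(v)\,\phi(y/r_a).$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(t)=0$ for $t\le\frac14$ and $\chi(t)=1$ for $t\ge\frac12$. Consider the $2D\times D$ matrices
$$M_{a,k}=D^{-1/2}\int_0^1\chi(t)\,\Phi^0_{a,k}(V_t,Y_t)\,dZ_t' .$$

**Lemma 3:** *There are absolute constants $c_1,c_2\in(0,1)$ for which the following holds, with $b_l=c_14^l$ and $\sigma_l=c_24^{-l}P^{-1/2}$. Given $\mathcal F_{1/4}$, with probability at least $3/4$:*

*(∗) for each level $l$, with layer $a$, at least $4b_l/J_l$ of the blocks $M_{a,k}$ have $J_l$ singular values of size at least $\sigma_l$.*

**Proof of Lemma 3:** Fix $l$, and write $r=r_a$ and $J=J_l$. Cut $[\frac12,1]$ into $Q=1/(4r^2)$ intervals of length $2r^2$. Call an interval *good* if, on its second half,

1. in the rescaled coordinates of some cube, $V$ starts and ends in $[\frac38,\frac58]^3$ and stays in $[\frac14,\frac34]^3$;
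2. the matrix $r^{-2}\int\phi(Y_t/r)\phi(Y_t/r)'dt$ has $J$ eigenvalues of size at least $1/(22J^2)$.

*There are many good intervals.* Given the past at the start of the interval, condition 1 has probability at least $c$. Condition 2 always holds if $q=1$.

If $q\ge2$, the nonzero eigenvalues in condition 2 are those of the kernel $D^{-1}\sum_j\cos2\pi(\bar Y^j_t-\bar Y^j_s)$ on $L^2[0,1]$. Here $\bar Y$ is a standard Brownian motion independent of $V$ and of the past. The kernel has mean $\Gamma(s,t)=e^{-2\pi^2|t-s|}$, and its expected squared Hilbert–Schmidt distance from $\Gamma$ is at most $1/D$.

The Fourier transform of $e^{-2\pi^2|t|}$ is $4\pi^2/(4\pi^4+\xi^2)$. The Cauchy–Schwarz inequality therefore gives, for $u\in H_0^1[0,1]$ of unit $L^2$ norm,
$$\langle u,\Gamma u\rangle\ge\frac{4\pi^2}{4\pi^4+\|\dot u\|^2}.$$
On the span of $\sin(\pi jt)$, $j\le J$, this is at least $1/(11J^2)$. Since $D\ge1024J^4$, the inequalities of Markov and Weyl show that condition 2 has probability at least $1/2$.

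Chebyshev's inequality for martingales now gives at least $cQ$ good intervals, except with probability $C/Q$.

*They occupy many cubes.* Let $S_j$ count the pairs of intervals at lag $j$ whose midpoint values of $V$ are within $2r$ on the torus. Each such event has probability at most $Cj^{-3/2}$ and is independent of all but $2j$ of the others. Hence
$$\mathbf ES_j\le CQj^{-3/2},\qquad \mathbf E|S_j-\mathbf ES_j|\le C\min\big(Q^{1/2}j^{-1/4},\ Qj^{-3/2}\big).$$
Splitting at $j=Q^{2/5}$ shows that the last bounds sum to at most $CQ^{4/5}$. Thus $\sum_jS_j\le CQ$, except with probability $CQ^{-1/5}$. By the Cauchy–Schwarz inequality, the good intervals then occupy at least $cQ$ distinct cubes. Select the first good interval in each.

*Many of these cubes have large singular values.* We show that, after suitable conditioning, the selected blocks satisfy the bound in (∗) independently, each with probability at least $1/2$.

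If $q\ge2$, condition on $(V,Y)$. The blocks of layer $a$ are independent because the $\psi_{a,k}$ have disjoint supports. A selected block has independent centered Gaussian columns, whose covariance has $J$ eigenvalues of size at least
$$\frac{cr^4}{J^2PD}=\frac{c16^{-l}}{PD}.$$
Project onto the corresponding eigenvectors. A standard Gaussian $J\times D$ matrix $G$ satisfies $\mathbf E\|GG'/D-I\|^2=J(J+1)/D\le1/8$. So $GG'/D\succeq I/2$ with probability at least $1/2$, as required.

If $q=1$, condition on $V$ outside the second halves of the intervals, on which intervals are good, and on all pieces of $V$ that were not selected. The selected pieces are then independent Brownian bridges, each conditioned on an event of probability at least some absolute $p>0$. Within the layer, each affects only its own block. Its contribution to the single nonzero entry is $P^{-1/2}r^2\int_0^1v^1dv^3$, where $v$ is the rescaled piece.

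Under the bridge law and given $v^1$, this integral is Gaussian. Its variance is at least the squared $L^2$ distance from $v^1$ to the affine functions. That distance is almost surely positive, and its law does not depend on the endpoints. For small $c_2$, the integral therefore falls in any given interval of length $2c_2$ with probability at most $p/2$. Under the conditioned law this probability is at most $1/2$.

In both cases Chebyshev's inequality gives at least $cQ$ suitable blocks, and $Q=4^l/(4J)$. The total failure probability over all levels is at most $CL4^{-l_0/5}\le1/4$. ■

### 8.2 Masking the derivatives

Derivatives of $\Phi^0$ span many directions. We attach extra coordinates that make these directions hard to use.

Let $\rho=2^{-3l_0}$. Take a smooth partition of unity $(\lambda_\nu)$ on $\mathbb T$, indexed by the grid of mesh $\rho$. We require that $\lambda_\nu$ be supported at distance less than $\rho$ from $\nu$ and have derivative at most $C/\rho$. Let $(\lambda_\mu)$ be the product partition on $\mathbb T^3$.

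Write $\Phi^0=\sum_j\Phi^{0,j}(v,y_j)$, where $\Phi^{0,j}$ retains the $j$th cosine and sine in every block. Define

$$\Phi(v,y)=\sum_{j,\mu,\nu}\lambda_\mu(v)\lambda_\nu(y_j)\,\Psi_{j\mu\nu},\qquad \Psi_{j\mu\nu}=\big(\Phi^{0,j}(\mu,\nu),\ \rho D^{-1/2}e_{j\mu\nu}\big). \tag{8}$$

The $e_{j\mu\nu}$ are new orthonormal coordinates, which we call the *mask*. The map $\Phi$ takes values in $\mathbb R^{\mathcal N}$, with $\mathcal N\le n^C$.

Each $\Phi^{0,j}$ is $CD^{-1/2}$-Lipschitz, because its $P$ layers are orthogonal. Hence $\Psi$ changes by at most $C\rho D^{-1/2}$ between neighboring nodes. Different $j$ are orthogonal, so

$$|\Phi(v,y)-\Phi(\tilde v,\tilde y)|^2\le C\big(|v-\tilde v|^2+|y-\tilde y|^2/D\big),\qquad |\Phi-(\Phi^0,0)|\le C\rho,\qquad |\Phi|\le Cr_0. \tag{9}$$

To a point $x=(v,y)$ we attach a subspace $E_x\subset\mathbb R^{\mathcal N}$. Let $\mathcal O_x$ be the set of points within $\rho$ of $x$ in every coordinate.

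- For type 0, $E_x$ is spanned by $\Phi(x)$.
- For type 1, $E_x$ is spanned by $\Phi(\mathcal O_x)$.
- For type 2, $E_x$ is the smallest coordinate subspace containing $\Phi(\mathcal O_x)$.

Let $\mathcal R$ be the set of $\mathcal N\times D$ matrices whose mask rows vanish and whose blocks satisfy (∗). Put $\delta_l=\sqrt{b_l}\,\sigma_l/4$. Then

$$\delta_{l+1}=\delta_l/2,\qquad \delta_l\le r_0,\qquad b_l\delta_l^2=c/P. \tag{10}$$

**Lemma 4:** *Let $E$ be a sum of at most $b_l$ subspaces $E_x$. Every $\mathcal N\times D$ matrix $N$ with columns in $E$ satisfies $\operatorname{dist}(N,\mathcal R)\ge2\delta_l$.*

**Proof of Lemma 4:** Let $a$ be the layer of $l$, and write $r=r_a$ and $J=J_l$. Let $n_k$ count the points whose $v$ component lies in cube $k$. Since $2\rho<r/8$, only these points contribute to block $(a,k)$. Call $k$ *light* if $n_k\le J/2$.

We claim that there are matrices $\tilde N_k$ of rank at most $n_k$ with

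$$\sum_{k\text{ light}}\|N_{a,k}-\tilde N_k\|^2\le\|N_{\rm mask}\|^2. \tag{11}$$

For type 0, take $\tilde N_k=N_{a,k}$. For type 2 we have $J=1$, so light blocks vanish.

Consider type 1. By (8), a vector of $E_x$ has the form $\sum\alpha^x_{j\mu\nu}\Psi_{j\mu\nu}$. Its nodes are within $2\rho$ of $x$ in each coordinate, and $\sum_\nu\alpha^x_{j\mu\nu}$ does not depend on $j$. A column of $N$ has coefficients $\alpha=\sum_x\alpha^x$, and its mask part is $\rho D^{-1/2}\alpha$.

Fix a light cube. For each $j$, join two of its points if their $j$th $y$-coordinates are within $4\rho$. Choose one of these coordinate values in each connected class. This assigns a representative $\hat y^x_j$ to each point $x$. It also assigns a single representative to each node $\nu$ used by these points in coordinate $j$, at distance at most $4n_k\rho$.

In block $(a,k)$, replace every $\nu$ by its representative. Because $\sum_\nu\alpha^x_{j\mu\nu}$ does not depend on $j$, the new block lies in the span of the $n_k$ vectors $\phi(\hat y^x/r)$. This span is the same for all columns.

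For each $j$, at most $Cn_k$ nodes $(\mu,\nu)$ are involved. The vector attached to each changes by at most $Cn_k\rho(PD)^{-1/2}$. By the Cauchy–Schwarz inequality, the squared change in the block of one column is at most
$$\frac{Cn_k^3}{P}\cdot\frac{\rho^2}D\sum_{j,\nu}\ \sum_{\mu\text{ in cube }k}\alpha_{j\mu\nu}^2 .$$
For type 1 we have $J^3\le(\log n)^{3/10}$ and $P\ge c\log n/\log\log n$. Thus $CJ^3/P\le1$ for large $n$. Summing over light cubes and columns gives (11).

Now let $R\in\mathcal R$. At most $2b_l/J$ cubes are not light. So at least $2b_l/J$ light blocks of $R$ have $J$ singular values of size at least $\sigma_l$. Each is at squared distance at least $J\sigma_l^2/2$ from every matrix of rank at most $J/2$. Therefore
$$4\delta_l=\sqrt{b_l}\,\sigma_l\le\Big(\sum_{k\text{ light}}\|R_{a,k}-\tilde N_k\|^2\Big)^{1/2}\le\|R-N\|+\|N_{\rm mask}\|\le2\|R-N\| .$$
The last step uses $R_{\rm mask}=0$. ■

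### 8.3 The random model

Partition $[0,1)^8$ into *cells* $\iota$ of side $r_0$. Their number lies between $n/256$ and $n$. Let $\theta_\iota$ be a fixed smooth bump with values in $[0,1]$, rescaled to cell $\iota$. It has compact support in the interior of the cell and equals 1 on the concentric cube of half the side.

For each level put $G_l=\lceil60n/(Lb_l)\rceil$. For large $n$, this is at most the number of cells and at most $61n/(Lb_l)$. Split the cells into $G_l$ groups whose sizes differ by at most one. Give each pair of a level and a group an independent uniform sign. Write $s_l(\iota)$ for the level $l$ sign of the group containing $\iota$.

Let $\delta_*=\min_l\delta_l$, and define $\kappa$ by $\kappa(1+\sqrt{\mathcal ND})=\delta_*/4$. For each cell draw an independent $D_1\times\mathcal N$ matrix $U_\iota$ with independent $N(0,1/D_1)$ entries. Since $\mathbf E\|U_\iota'U_\iota-I\|^2=\mathcal N(\mathcal N+1)/D_1$, we can choose $D_1\le n^C$ so that

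$$\frac{10nD\mathcal N}{D_1}\le\frac{\kappa^2}{100},\qquad \mathbf P(\mathcal U)\ge0.99,\quad\text{where }\ \mathcal U=\{\|U_\iota'U_\iota-I\|\le\kappa\text{ for all }\iota\}. \tag{12}$$

Take smooth functions $\chi_1,\dots,\chi_8$ with disjoint supports in $(0,\frac14)$ and unit $L^2$ norms. The state is $(\tau,\omega,v,y/\sqrt D,z)$, with $\omega\in\mathbb R^8$ and $z\in\mathbb R^{D_1\times D}$. It evolves according to
$$d\tau=dt,\qquad d\omega^j=\chi_j(\tau)\,dW^1,\qquad dv=dV,\qquad dy=dY,$$
$$dz=D^{-1/2}\chi(\tau)\sum_\iota\theta_\iota(\omega)\,U_\iota\Phi(v,y)\,dZ' .$$
From time $\frac14$ on, $\omega$ is constant and standard normal.

Let $\bar z$ be the projection of $z$ on the unit ball. Let $T$ apply $t\mapsto\operatorname{sign}(t)(|t|-\kappa)^+$ to each entry of a matrix. Let $\vartheta$ equal 1 on $[0,\frac12]$, vanish on $[1,\infty)$ and be affine in between. The payoff is
$$g=\sum_\iota\theta_\iota(\omega)\sum_ls_l(\iota)\,\delta_l\,\vartheta\big(d_\iota(z)/\delta_l\big),\qquad d_\iota(z)=\operatorname{dist}\big(T(U_\iota'\bar z),\mathcal R\big).$$

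**Lemma 5:** *On $\mathcal U$, a rescaling by absolute constants makes this a model with $m$ factors. Its value $f$ is a linear combination of the signs. The weights depend only on $(U_\iota)$, and those of level $l$ are at least $c\,\delta_l/G_l$.*

**Proof of Lemma 5:** On $\mathcal U$ each $U_\iota$ has operator norm at most 2. The bumps have disjoint supports and gradients at most $C/r_0$. The Hilbert–Schmidt norm of the volatility of $z$ equals the Euclidean norm of $\chi\sum_\iota\theta_\iota U_\iota\Phi$, and likewise for differences. By (9), the volatility is bounded and Lipschitz with absolute constants.

The functions $t\mapsto\delta_l\vartheta(t/\delta_l)$ vary on intervals with disjoint interiors, and $\sum_l\delta_l\le2r_0$. Hence $g$ is also bounded and Lipschitz with absolute constants.

Multiply $(\omega,v,y/\sqrt D)$ by $\gamma$, $z$ by $\gamma^2$ and $g$ by $\gamma^3$. The system is triangular, so these constants become at most $C\gamma\le1$ for a small absolute $\gamma$. The drift is a constant unit vector. The rescaling multiplies $f$ by $\gamma^3$, and we suppress it below.

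The state does not depend on the signs, so $f$ is linear in them, with a nonnegative contribution to each weight from every cell. Put $\tilde M=D^{-1/2}\int_0^1\chi\,\Phi(V,Y)\,dZ'$. Since $\rho/\delta_*\to0$, Lemma 3 and (9) show that
$$\operatorname{dist}(\tilde M,\mathcal R)\le\delta_*/4\qquad\text{and}\qquad\|\tilde M\|\le1/2$$
with probability at least $1/2$ given $\mathcal F_{1/4}$.

If also $\theta_\iota(\omega)=1$, then $\bar z_1=z_1=U_\iota\tilde M$, and $T(U_\iota'\bar z_1)$ is within $\kappa(1+\sqrt{\mathcal ND})$ of $\tilde M$. Thus $d_\iota(z_1)\le\delta_*/2$, and every factor $\vartheta$ equals 1. Each cell therefore contributes at least $cr_0^8\delta_l$ to the weight of its level $l$ sign. A group contains at least $r_0^{-8}/(2G_l)$ cells. ■

### 8.4 Completion of the proofs

**Proof of (4) and of the lower bounds in Theorems 3, 4 and 5:** Run the estimator on the random model, and stop it if it attempts more than $10n$ queries.

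*Disclosures.* For each cell we maintain subspaces $E_\iota\subset\mathbb R^{\mathcal N}$ and $S_\iota\subset\mathbb R^{D_1}$, initially zero. We disclose $U_\iota$ on $E_\iota$ and $U_\iota'$ on $S_\iota$. A query whose $\omega$ component lies in cell $\iota$ is processed as follows.

1. Add $E_{(v,y)}$ to $E_\iota$.
2. Add the columns of $z$ to $S_\iota$, one orthonormal vector at a time. This discloses $U_\iota'\bar z$, and hence $d_\iota(z)$.
3. For type 2 only, add to $E_\iota$ each coordinate whose row in $U_\iota'\bar z$ has an entry of modulus at least $\kappa$.
4. Disclose each $s_l(\iota)$ for which $d_\iota(z)\le\delta_l$.

These disclosures determine the answer. Step 1 gives the value of $B$, and its germ for types 1 and 2. Steps 2 and 4 give the value of $g$. With step 3 they give its germ, because $T$ annihilates all other rows near $z$. A query outside all cells depends on nothing hidden.

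*The undisclosed directions remain small.* Condition on the signs and on the estimator's random seed. Each disclosure about the matrices consists of linear functionals chosen from earlier disclosures. By induction, the projection of $U_\iota$ orthogonal to all disclosed functionals keeps its centered Gaussian law. That projection is $P_{S_\iota^\perp}U_\iota P_{E_\iota^\perp}$.

When a unit vector $u\perp S_\iota$ is added, $|P_{E_\iota^\perp}U_\iota'u|^2$ therefore has conditional mean at most $\mathcal N/D_1$. Let $\Lambda$ be the sum of these quantities over the run. There are at most $10nD$ of them, so (12) gives $\mathbf P(\Lambda<\kappa^2)\ge0.99$.

Suppose that $\Lambda<\kappa^2$. The spaces $E_\iota$ only grow and $\|\bar z\|\le1$, so after step 2 of every query
$$\|P_{E_\iota^\perp}U_\iota'\bar z\|<\kappa.$$
For type 2, $E_\iota$ is a coordinate subspace, so step 3 never enlarges it. For all types, $E_\iota$ is thus the sum of the spaces $E_{(v,y)}$ queried in the cell. Moreover $T(U_\iota'\bar z)$ is within $\delta_*/4$ of a matrix with columns in $E_\iota$. By Lemma 4, $d_\iota(z)>\delta_l$ as long as cell $\iota$ has received at most $b_l$ queries.

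*Counting the signs.* Let $n_\iota$ be the number of queries in cell $\iota$, and let $N_l$ be the number of level $l$ signs disclosed. On $\{\Lambda<\kappa^2\}$,
$$\sum_lb_lN_l\le\sum_\iota\ \sum_{l:\,b_l<n_\iota}b_l\le\frac43\sum_\iota n_\iota\le\frac{40n}3 .$$
Hence $\sum_lN_l/G_l\le2L/9$. Let $\Sigma^2$ be the sum of the squared weights of the undisclosed signs. If $\mathcal U$ also holds, Lemma 5 and (10) give
$$\Sigma^2\ge c\sum_l\Big(1-\frac{N_l}{G_l}\Big)\frac{\delta_l^2}{G_l}\ge c\,\frac{L^2}{Pn}=c\,\frac{Lq}n\ge c\,\frac{\ell_i(n,m)}n .$$

*The error.* On $\mathcal U$ the model is admissible. By Markov's inequality, the probability that $\mathcal U$ holds and the run is stopped is at most $0.1$. So with probability at least $0.88$, the event $\mathcal U$ holds, $\Lambda<\kappa^2$, and the estimator finishes.

This event and the output are determined by the matrices, the seed and the disclosures. Given these, the undisclosed signs are independent and uniform. Their weighted sum is symmetric, with second moment $\Sigma^2$ and fourth moment at most $3\Sigma^4$. By the Paley–Zygmund inequality, its modulus is at least $\Sigma/2$ with probability at least $3/16$. By symmetry, $|\hat f-f|\ge\Sigma/2$ with conditional probability at least $3/32$.

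Since $0.88\cdot3/32>0.08$, some admissible model satisfies (4). The mean square bounds follow. ■

**Proof of Corollary 2:** For (a), apply (4) to the midpoint of the interval.

For (b), the average of $M$ replications has budget $MN$ and mean square error at most $2\sigma^2/M$. Hence
$$\frac{2\sigma^2}M\ge\frac{c\,\ell_i(MN,m)}{MN}\ge\frac{c\,\ell_i(M,m)}{MN}.$$

For (c), take $L=\lceil\log_2M\rceil$ in (3), with the variant and block length $K$ used for the upper bounds. Let one replication be the average of $\lceil\sqrt L\log(2K)\rceil$ copies. By (7) its variance is bounded. Its bias is at most $CM^{-1/2}$, and its expected cost is at most $CL\log(2K)\le C\ell_i(M,m)$. ■
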